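# Optimal Gaps of Small Semidefinite Relaxations for Quadratic Knapsack Problems with Upper Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best worst-case gap of semidefinite relaxations of given polynomial size for quadratic maximization under $k$ generalized upper bound constraints. Here $k$ is fixed, each class has $n$ items, the costs are nonnegative, and the constraints of the relaxation do not depend on the costs. For $2\le d<k$, a linear relaxation of size $O(n^d)$ has gap at most $k(k-1)/((d-1)(2k-d))$, and every fixed smaller gap requires semidefinite size $\Omega((n/\log n)^{d+1})$. We also find the threshold for every fixed graph of interactions between the classes. It is unchanged by a knapsack constraint that has integer weights and capacity $n^{o(1)}$ and keeps a constant fraction of the complete selections. For the single constraint $\sum_i x_i\le k$ and nonpositive off-diagonal costs, the threshold is $k/d$.

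**Key words:** Semidefinite programming, quadratic knapsack problem, extended formulations, integrality gaps, treewidth.

## 1 Introduction

Semidefinite relaxations of constrained quadratic 0/1 programs give good bounds at a high price. Helmberg, Rendl and Weismantel [10] compared several of them for the quadratic knapsack problem, and they studied dominance between cuts because every additional constraint is expensive. Behind their work lies a question that comparisons of individual relaxations cannot settle. What is the best bound that a relaxation of given size can guarantee, and is it better than what linear programming guarantees at that size? We answer this question for upper bound constraints with a fixed number of selected items.

Let $H=(V,E)$ be a simple graph with $k$ vertices and at least one edge. Each vertex $v$ represents a class of $n$ items $(v,1),\dots,(v,n)$. Given weights $a\ge0$, a capacity $b\ge0$ and costs $c\ge0$, the multiple-choice quadratic knapsack problem is

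$$
\begin{array}{lll}
\text{(MQK)}&\text{Maximize}&\displaystyle\sum_{v,i}c_{vi}x_{vi}+\sum_{uv\in E}\sum_{i,j}c_{ui,vj}\,x_{ui}x_{vj}\\[2mm]
&\text{subject to}&\sum_i x_{vi}\le1\qquad v\in V\\
&&a^tx\le b\\
&&x\in\{0,1\}^{kn}.
\end{array}
$$

Without the knapsack constraint this is the quadratic semi-assignment problem, or weighted Max 2-CSP with constraint graph $H$ and domain size $n$.

For $d\ge2$, let $\rho_d(H)$ be the least total weight of a fractional cover of $E$ by subgraphs of treewidth less than $d$. Fix $H$ and $d$, and consider relaxations whose constraints do not depend on $c$. We prove two statements.

- There is a linear relaxation of size $O(q^2n^d)$ with gap at most $\rho_d(H)$, where $q$ is the number of different total weights of feasible solutions.
- If a constant fraction of the $n^k$ complete selections is feasible, then every semidefinite relaxation with a fixed gap below $\rho_d(H)$ has size $\Omega((n/\log n)^{d+1})$.

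When $q=n^{o(1)}$ and the second hypothesis holds, the optimal gap is therefore a step function of the size exponent, and it is the same function for linear and for semidefinite programming.

For the single constraint $\sum_i x_i\le k$, with $k$ fixed and nonpositive off-diagonal costs, we prove the analogous statements with threshold $k/d$. We also determine, for every class of graphs $H$, the infimum of the gaps attainable in polynomial size for the semi-assignment problem.

Exact linear formulations for bounded treewidth are well known [19, 12], and lower bounds for exact formulations in terms of treewidth appear in [1, 8]. Lower bounds for approximate linear formulations were developed in [6]. Our closest predecessor is the work of Lee, Raghavendra and Steurer [15]. They transfer sum-of-squares lower bounds to arbitrary semidefinite relaxations, losing a constant factor in the exponent. Kothari and Lin [13] extend such transfers to exponential sizes. To locate the individual steps we need a transfer without loss in the exponent, together with instances that are extremal in degree and in gap at the same time.

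Conditional lower bounds for algorithms are known for exact solution on graphs of large treewidth [16], and for approximation on complete graphs [7] and on graphs of bounded degree [14]. Approximation through subgraphs of small treewidth goes back to Baker [4]. Romero, Wrochna and Živný [17] developed it for Max-CSP and asked whether it accounts for all approximation schemes obtained by restricting the constraint graph. Corollary 6.2 shows that it does in the model of linear and semidefinite relaxations.

Section 2 defines the model, states the two bounds and proves the upper one. Section 3 constructs the extremal instances from a hypermetric inequality on a lattice. Section 4 turns them into the lower bound. Section 5 treats a single upper bound constraint, and Section 6 evaluates the threshold.

## 2 Linear and Semidefinite Relaxations

**Size and Gap.**

Let $X$ be the feasible set of (MQK). For $x\in X$, let $Y(x)$ be the vector of all variables and products occurring in the objective, and put $\operatorname{opt}(c)=\max_{x\in X}c^tY(x)$.

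A *semidefinite relaxation of size $r$* is a set $K$ that contains every $Y(x)$, $x\in X$, and is an affine image of

$$\{Z\in\mathbb R^{r\times r}: Z\succeq0,\ Z\in\mathcal L\}$$

for some affine space $\mathcal L$. It is *linear* if $\mathcal L$ consists of diagonal matrices. Thus equations are free, an inequality contributes one to the size, and a semidefinite block contributes its order.

The set $K$ may depend on $H,n,a,b$, but not on $c$. It has *gap at most $\gamma$* if

$$c^tY\le\gamma\operatorname{opt}(c)\qquad\text{for all }Y\in K\text{ and all }c\ge0 .$$

**Covering by Subgraphs of Small Treewidth.**

For $d\ge2$, let $\mathcal F_d$ be the family of sets $F\subseteq E$ such that $(V,F)$ has treewidth less than $d$. Equivalently, $(V,F)$ has a tree decomposition with at most $d$ vertices in each bag.

**Definition 2.1** *The threshold $\rho_d(H)$ is the common value of the dual linear programs*

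$$\min\Big\{\sum_{F\in\mathcal F_d}\lambda_F:\ \lambda\ge0,\ \sum_{F\ni e}\lambda_F\ge1\text{ for all }e\in E\Big\},\tag{1}$$

$$\max\{w(E):\ w\ge0,\ w(F)\le1\text{ for all }F\in\mathcal F_d\}.\tag{2}$$

A *complete selection* consists of one item from each class. Put $\mathcal A=\{a^tx:x\in X\}$ and $q=|\mathcal A|$. We have $q\le b+1$ for integer weights, and $q=1$ for $a=0$.

**Theorem 2.2** *For every $d\ge2$, (MQK) has a linear relaxation of size at most $2k|E|q^2(n+1)^d$ with gap at most $\rho_d(H)$.*

**Theorem 2.3** *Fix $H$, $d\ge2$, $\alpha>0$ and $\gamma<\rho_d(H)$. If at least $\alpha n^k$ complete selections are feasible, then every semidefinite relaxation of (MQK) with gap at most $\gamma$ has size $\Omega((n/\log n)^{d+1})$. The constant depends only on $H,d,\alpha,\gamma$.*

**The Linear Relaxation.**

We intersect formulations of the type used in [19, 12], with partial weights added to the states.

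**Proof of Theorem 2.2.** Take a basic optimal solution $\lambda$ of (1). It has at most $|E|$ nonzero entries. For each $F$ in its support, choose a rooted tree decomposition of $(V,F)$ with bags of size at most $d$, at most two children per node, and at most $2k$ nodes. Assign every class to one node whose bag contains it.

A *state* of a node specifies an item, or no item, for each class in its bag. It also specifies a number in $\mathcal A$ for each child. The *load* of the state is the sum of these numbers and of the weights of the chosen items in the classes assigned to the node. We admit only states whose load lies in $\mathcal A$. There are at most $q^2(n+1)^d$ states per node.

The variables of the relaxation form a probability distribution on the states of each node. A parent and a child must give the same joint distribution to the choices in their common classes and the load of the child. At the parent, this load is the number specified for that child. Finally, each coordinate of $Y$ belonging to a class or to an edge of $F$ must equal the corresponding probability in a bag containing that class or edge. We impose these equations for all $F$ in the support of $\lambda$, with a common $Y$.

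Subsets of feasible solutions are feasible, so every $x\in X$ gives consistent admissible states. We thus obtain a relaxation $K$ of the stated size, and $K$ is contained in the nonnegative orthant.

Let $Y\in K$ and fix $F$. Sample a state at the root. Then sample each child conditionally on the data shared with its parent. This produces a selection whose weight is the load of the root, so it is feasible. Its expected coordinates on the classes and on $F$ agree with $Y$.

Let $c^F$ arise from $c$ by setting the quadratic coefficients outside $F$ to zero. The sampling shows that $(c^F)^tY\le\operatorname{opt}(c)$. Since $c\le\sum_F\lambda_Fc^F$ and $Y\ge0$, we get $c^tY\le\rho_d(H)\operatorname{opt}(c)$. ■

## 3 Valid Inequalities without Local Certificates

Let $\Sigma=\prod_v\Sigma_v$ be a product of finitely many finite sets. We call its elements *labelings*. Let $W_d$ be the span of the real functions on $\Sigma$ that depend on at most $d$ coordinates. A *pseudo-expectation of order $d$* is a linear functional $L$ on $\mathbb R^\Sigma$ with

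$$L(1)=1,\qquad L(h^2)\ge0\quad\text{for all }h\in W_d .$$

We use two elementary facts.

- If $d\ge2$, the restriction of $L$ to functions of two given coordinates is a probability distribution, because indicators are their own squares. We call it a *marginal* of $L$.
- If $L$ and $L'$ have order $d$, then $L\otimes L'$ has order $d$ on $\prod_v(\Sigma_v\times\Sigma'_v)$. Indeed, the new space $W_d$ lies in the tensor product of the two old ones, and a tensor product of positive semidefinite forms is positive semidefinite.

**A Hypermetric Inequality.**

If an open ball with center $o$ and radius $R$ contains no point of a lattice $\Lambda$, then

$$|z_1+\dots+z_p-o|^2-R^2\ge0\qquad\text{for all }z_1,\dots,z_p\in\Lambda.\tag{3}$$

In dimension one this is the integrality argument behind inequality (8) of [10]. Each term on the left of (3) involves at most two of the $z_j$. We show that, for a suitable lattice, (3) has no proof by squares from $W_{p-1}$.

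The first lemma uses Poisson summation in the manner of [5, 2]. Its test function is required to be positive definite only on sets of bounded cardinality.

**Lemma 3.1** *For every $p\ge2$ there are a lattice $\Lambda\subset\mathbb R^m$, a function $G(s)=|s-o|^2-R^2$ that is nonnegative on $\Lambda$, and a rapidly decreasing function $\mu:\Lambda\to\mathbb R$ such that*

*(a) $\sum_s\mu(s)G(s)<0$;*

*(b) $\sum_s\mu(s)|\varphi(s)|^2\ge0$ whenever $\varphi(s)=\sum_{j=1}^pP_j(s)\exp(2\pi\mathrm i\langle\xi_j,s\rangle)$, with $\xi_j\in\mathbb R^m$ and complex polynomials $P_j$ of degree at most one.*

**Proof.** Put $\ell=3p$. Choose a smooth real radial function $\beta$ on $\mathbb R^\ell$ with $\int\beta^2=1$, supported in the open ball of radius $1/2$. Write $(\beta*\beta)(\xi)=\psi_0(|\xi|)$. Then $\psi_0$ extends to a smooth even function that vanishes outside $(-1,1)$, and $\psi_0(0)=1$.

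For any $m$, the function $\psi(\xi)=\psi_0(|\xi|)$ is smooth on $\mathbb R^m$. The function $\beta*\beta$ is positive definite, and any $\ell$ points of $\mathbb R^m$ embed isometrically in $\mathbb R^\ell$. Hence

$$\big(\psi(\xi_j-\xi_l)\big)_{j,l}\succeq0\qquad\text{for any at most }\ell\text{ points }\xi_j\in\mathbb R^m.\tag{4}$$

Put $C=-\psi_0''(0)/(4\pi^2)$. This number does not depend on $m$.

Let $\omega_m\le(18/m)^{m/2}$ be the volume of the unit ball. The Minkowski–Hlawka theorem [11] says that, for $m\ge2$, a ball about the origin of volume less than $\Delta$ contains no nonzero point of some lattice of determinant $\Delta$. So there is a lattice $\Lambda^*$ of determinant $2\omega_m\ell^m$ whose nonzero vectors have length at least $\ell$.

Let $\Lambda$ be its dual, $R$ the covering radius of $\Lambda$, and $o$ a point at distance $R$ from $\Lambda$. From $\omega_mR^m\ge\det\Lambda$ we obtain $R\ge m/(36\ell)$. Fix $m$ so large that $R^2>Cm$.

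Let $\nu$ be the real Schwartz function with $\psi(\xi)=\int\nu(y)\exp(2\pi\mathrm i\langle\xi,y\rangle)\,dy$, and put $\mu(s)=\det(\Lambda)\,\nu(s-o)$. Poisson summation gives

$$\Phi(\xi):=\sum_{s\in\Lambda}\mu(s)\exp(2\pi\mathrm i\langle\xi,s-o\rangle)=\sum_{y\in\Lambda^*}\psi(\xi-y)\exp(-2\pi\mathrm i\langle y,o\rangle).\tag{5}$$

Near the origin we have $\Phi=\psi$. Comparing values and Laplacians there yields

$$\sum_s\mu(s)=1,\qquad\sum_s\mu(s)|s-o|^2=Cm.$$

This proves (a).

For (b), first consider a sum $\varphi(s)=\sum_{j=1}^{\ell}\kappa_j\exp(2\pi\mathrm i\langle\xi_j,s-o\rangle)$ with constant coefficients. Join $j$ and $l$ if $\xi_j-\xi_l$ has distance less than one from $\Lambda^*$, and choose a spanning tree in each component of this graph. Adding a vector of $\Lambda^*$ to $\xi_j$ can be compensated by changing $\kappa_j$. We may therefore assume that $|\xi_j-\xi_l|<1$ along all tree edges.

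Within a component we now have $|\xi_j-\xi_l|\le\ell-1$. Only $y=0$ contributes to (5), so $\Phi(\xi_j-\xi_l)=\psi(\xi_j-\xi_l)$. Between different components, $\Phi(\xi_j-\xi_l)=0$. By (4),

$$\sum_s\mu(s)|\varphi(s)|^2=\sum_{j,l}\kappa_j\overline{\kappa_l}\,\Phi(\xi_j-\xi_l)\ge0 .$$

Finally, each $P_j$ is a complex combination of a constant and two real linear forms. Replace each such form $\langle y,s\rangle$ by

$$\frac{\exp(2\pi\mathrm i\delta\langle y,s\rangle)-1}{2\pi\mathrm i\delta}.$$

The result has at most $3p=\ell$ frequencies and constant coefficients. The quotient is bounded in modulus by $|\langle y,s\rangle|$ and tends to $\langle y,s\rangle$ as $\delta\to0$. Dominated convergence proves (b). ■

**Lemma 3.2** *Let $p,\Lambda,G$ be as in Lemma 3.1, and put $g(z)=G(z_1+\dots+z_p)$. There are a finite set $\Omega\subset\Lambda$ and a pseudo-expectation $L$ of order $p-1$ on $\Omega^p$ with $L(g)<0$.*

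**Proof.** On a finite set $\Omega^p$, the sums of squares from $W_{p-1}$ form a closed cone. Indeed, this cone is the image of a semidefinite cone under a linear map that annihilates none of its nonzero elements. If $g$ lies outside it, take a separating functional, add a small multiple of the uniform average, and normalize. This gives $L$.

Suppose, then, that $g$ has a representation $\sum_lh_l^2$ with $h_l\in W_{p-1}$ on every finite set $\Omega^p$. We derive a contradiction.

*An invariant kernel.* For $y\in\Lambda^p$, let $\Delta_y$ be the product over $j$ of the difference operators with step $y_j$ in the variable $z_j$. It annihilates every function that omits a variable. The kernels $\sum_lh_l(z)h_l(z')$ are bounded in modulus by $\sqrt{g(z)g(z')}$. Let $\Omega$ exhaust $\Lambda$ and pass to a pointwise convergent subsequence. We get a positive semidefinite kernel $\Gamma$ on $\Lambda^p$ with

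$$\Gamma(z,z)=g(z),\qquad\Delta_y\Gamma(\cdot,z')=0\qquad\text{for all }y,z,z'.\tag{6}$$

The positive semidefinite kernels satisfying (6) form a convex set that is compact under pointwise convergence. The abelian group

$$\mathcal T=\{y\in\Lambda^p: y_1+\dots+y_p=0\}$$

acts on this set by translating both arguments. By the Markov–Kakutani fixed point theorem, we may take $\Gamma$ invariant.

*Decomposition into characters.* Write $\Gamma(z,z')=\langle f_z,f_{z'}\rangle$, where the vectors $f_z$ span a dense subspace of a complex Hilbert space. By (6), every $\Delta_y$ annihilates the map $z\mapsto f_z$. The maps $f_z\mapsto f_{z+y}$, $y\in\mathcal T$, extend to commuting unitary operators. By the spectral theorem, we may identify the Hilbert space with a space $L^2(\pi)$ on which they act by multiplication.

Only countably many relations are involved. Hence, for almost every $\omega$, the function $h(z)=f_z(\omega)$ is annihilated by all $\Delta_y$ and satisfies $h(z+y)=\chi(y)h(z)$ for all $y\in\mathcal T$, where $\chi$ is a unitary character depending on $\omega$. Since $\mathcal T$ is a direct summand of $\Lambda^p$, this character extends to a character $\prod_j\chi_j(z_j)$ of $\Lambda^p$. Thus

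$$h(z)=\varphi_\omega(z_1+\dots+z_p)\prod_j\chi_j(z_j)$$

for some function $\varphi_\omega$ on $\Lambda$, and

$$G(s)=\int|\varphi_\omega(s)|^2\,d\pi(\omega).\tag{7}$$

*The form of $\varphi_\omega$.* Let $T_y$ denote translation by $y\in\Lambda$. The difference equations become

$$\prod_{j=1}^p\big(\chi_j(y_j)T_{y_j}-1\big)\varphi_\omega=0\qquad\text{for all }y_1,\dots,y_p\in\Lambda .$$

The operators $\chi_j(y)T_y-1$ generate a maximal ideal $\mathfrak m_j$ in the algebra of finite linear combinations of translations. So $\mathfrak m_1\cdots\mathfrak m_p$ annihilates $\varphi_\omega$.

Group equal ideals and apply the Chinese remainder theorem. This writes $\varphi_\omega$ as a sum of at most $p$ functions. Each is a finite combination of translates of $\varphi_\omega$ and is annihilated by a power of one $\mathfrak m_j$. Such a function has the form $P_j\overline{\chi_j}$, where all differences of $P_j$ of some fixed order vanish. Thus $P_j$ is a polynomial.

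Since $G$ grows quadratically, (7) implies that

$$\sum_s(1+|s|)^{-m-3}|\varphi_\omega(s)|^2<\infty$$

for almost every $\omega$. This property passes to finite combinations of translates, and hence to each $P_j$. A polynomial of degree at least two does not have it, because its modulus is at least a constant times $|s|^2$ far out in some open cone. So every $P_j$ has degree at most one.

Lemma 3.1(b) now applies to almost every $\varphi_\omega$. As $\sum_s|\mu(s)|G(s)<\infty$, Fubini's theorem and (7) give $\sum_s\mu(s)G(s)\ge0$. This contradicts Lemma 3.1(a). ■

**Placing the Inequality on a Graph.**

We use the following theorem of Seymour and Thomas [18]. A graph of treewidth at least $d$ has nonempty connected vertex sets $U_1,\dots,U_p$ such that any two intersect or are joined by an edge, and every set of at most $d$ vertices misses one of them. Such a family is called a *bramble*. Related uses of brambles and of overlapping connected sets for constraint problems appear in [3, 16].

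**Lemma 3.3** *Let $d\ge2$ and let $(V,F)$ have treewidth at least $d$. There is a pseudo-expectation of order $d$ on some finite product $\prod_{v\in V}\Sigma_v$ such that no probability distribution has the same marginals on all edges of $F$.*

**Proof.** Take a bramble $U_1,\dots,U_p$ as above, and take $\Omega,g,L$ from Lemma 3.2. A label of $v$ consists of one element of $\Omega$ for each $j$ with $v\in U_j$. Every $z\in\Omega^p$ defines a labeling by

$$\tau_v(z)=(z_j)_{j:\,v\in U_j}.$$

Put $L'(f)=L(f\circ\tau)$. Any $d$ vertices miss some $U_j$, so their labels do not involve $z_j$. Hence $L'$ has order $d$.

Suppose that a random labeling has the marginals of $L'$ on $F$. On every edge inside $U_j$, the two entries with index $j$ agree almost surely. Since $U_j$ is connected, they define a single random element $Z_j\in\Omega$.

No $U_j$ contains an isolated vertex of $(V,F)$, since that vertex would belong to all members of the bramble. Consequently, for any $j$ and $l$, some edge of $F$ meets both $U_j$ and $U_l$. Every function of $(Z_j,Z_l)$ therefore has the expectation prescribed by $L$. The function $g$ is a sum of functions of two variables, so $\mathbb E\,g(Z)=L(g)<0$. This contradicts (3). ■

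The violation in Lemma 3.3 may be very small. We now amplify it to the largest possible one, for all subgraphs at once and without lowering the order. A *test* on an edge is a 0/1 function of the labels of its two ends.

**Theorem 3.4** *For every graph $H$, every $d\ge2$ and every $\varepsilon>0$, there are finite label sets $\Sigma_v$, tests $P_e$ for $e\in E$, and a pseudo-expectation $L$ of order $d$ such that*

*(a) for every labeling $\tau$, the set $\{e:P_e(\tau)=1\}$ belongs to $\mathcal F_d$;*

*(b) $L(P_e)\ge1-\varepsilon$ for every $e\in E$.*

**Proof.** Fix $F\subseteq E$ with $F\notin\mathcal F_d$. Take the functional $L'$ of Lemma 3.3, and call its edge marginals $\mu_e$. By compactness there is $\eta>0$ such that every probability distribution has, on some edge $e\in F$, a marginal at distance more than $\eta$ from $\mu_e$ in the maximum norm.

Take the $N$-th tensor power $L^F$ of $L'$. Labels are now sequences of $N$ old labels. For $e\in F$, let $P_e^F$ test whether the empirical distribution of the $N$ label pairs on $e$ is within $\eta$ of $\mu_e$.

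No labeling passes all these tests. Otherwise, the old labeling at a uniformly random position would contradict the choice of $\eta$. On the other hand, the marginal of $L^F$ on $e$ is the probability distribution $\mu_e^{\otimes N}$. By the law of large numbers we can choose $N$ so that

$$L^F(P_e^F)\ge1-\varepsilon2^{-|E|}\qquad\text{for all }e\in F.$$

Let $L$ be the tensor product of the $L^F$ over all $F\notin\mathcal F_d$. Let $P_e$ be the product of the tests $P_e^F$ over those $F$ that contain $e$. The union bound, applied to the marginal on $e$, gives (b). If the set of edges passed by a labeling were some $F\notin\mathcal F_d$, its component with index $F$ would pass every $P_e^F$. This is impossible, which proves (a). ■

## 4 The Strength of Small Relaxations

We first recall the standard passage from a relaxation to a factorization, see [9].

**Lemma 4.1** *Let $K$ be a relaxation of size $r$, and let $c^tY\le\gamma$ be valid on $K$ for every $c$ in some family. There are positive semidefinite matrices $A_c$ and $B_x$ of a common order at most $r+1$ with*

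$$\gamma-c^tY(x)=\operatorname{tr}(A_cB_x)$$

*for all these $c$ and all $x\in X$.*

**Proof.** Restrict all feasible matrices to the range of one of maximal rank. There is then a positive definite feasible matrix. By strong duality, $\gamma-c^tY=\operatorname{tr}(A'_cZ)+\delta_c$ on the feasible set, with $A'_c\succeq0$ and $\delta_c\ge0$. Choose a preimage $Z_x$ of $Y(x)$, and put $A_c=A'_c\oplus\delta_c$ and $B_x=Z_x\oplus1$. ■

Let $\sigma$ assign a label $\sigma(v,i)\in\Sigma_v$ to every item. A complete selection $s$ picks out a labeling $\sigma_s\in\Sigma$.

The next proof follows the method of Lee, Raghavendra and Steurer [15]: replace one factor by the square of a matrix of low degree, and then restrict to a random selection. Their bound has about half our exponent. We avoid this loss by normalizing the factors of the selections and discarding those of large trace.

**Lemma 4.2** *Fix a function $g:\Sigma\to\mathbb R$ and a pseudo-expectation $L$ of order $d$ with $L(g)<0$. Suppose that*

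$$g(\sigma_s)=\operatorname{tr}(A_\sigma B_s)\qquad\text{for all }\sigma\text{ and }s,$$

*with positive semidefinite matrices of order $r$. Then $r=\Omega((n/\log n)^{d+1})$.*

**Proof.** All expectations refer to independent uniform $\sigma$ and $s$. Constants depend only on $g,L,k,d$.

Restrict the matrices to the range of $\mathbb E_sB_s$ and change the basis, so that $\mathbb E_sB_s=I$. This does not increase $r$. Now $\operatorname{tr}A_\sigma\le\max g$. The set

$$\mathcal S=\{s:\operatorname{tr}B_s\le2r\}$$

has probability at least $1/2$, by Markov's inequality.

Represent a positive multiple of $L$ as $f\mapsto\mathbb E_\tau D(\tau)f(\tau)$, with $\tau$ uniform in $\Sigma$ and $|D|\le1$. Put $\delta=-\mathbb E\,Dg>0$ and

$$M_\sigma=-\mathbb E_s\big[1_{\mathcal S}(s)D(\sigma_s)B_s\big].$$

Then $-I\preceq M_\sigma\preceq I$ and $\mathbb E_\sigma\operatorname{tr}(M_\sigma A_\sigma)\ge\delta/2$. The positive part of the largest eigenvalue of $M_\sigma$ therefore has mean at least $\eta=\delta/(2\max g)$. It follows that this eigenvalue is at least $\eta/2$ with probability at least $\eta/2$.

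Put $m_j=\frac1r\mathbb E\operatorname{tr}(I+M_\sigma)^j$. Jensen's inequality gives

$$\frac{m_{2j+1}}{m_{2j}}\ge m_{2j}^{1/(2j)}\ge\Big(1+\frac\eta2\Big)\Big(\frac\eta{2r}\Big)^{1/(2j)}.$$

Choose $j=O(\log 2r)$ so that the right hand side is at least $1+\eta/4$. The matrices $Q_\sigma=(I+M_\sigma)^j/\sqrt{rm_{2j}}$ satisfy

$$\mathbb E\|Q_\sigma\|^2=1,\qquad\mathbb E\operatorname{tr}(M_\sigma Q_\sigma^2)\ge\eta/4,\tag{8}$$

where $\|\cdot\|$ is the Frobenius norm.

Each entry of $Q$ is a sum of functions of the labels of at most $kj$ items. Expand $Q$ in a product of orthonormal bases, each containing the constant function. This gives an orthogonal decomposition $Q=\sum_TQ_T$ over sets $T$ of at most $kj$ items, where $Q_T$ depends only on the labels in $T$. For fixed $T$,

$$\Pr_s\big(|T\cap s|>d\big)\le\binom{|T|}{d+1}n^{-d-1}\le(kj/n)^{d+1}.$$

Define

$$U=1_{\mathcal S}(s)B_s^{1/2}Q_\sigma,\qquad U'=1_{\mathcal S}(s)B_s^{1/2}\sum_{T:\,|T\cap s|>d}Q_T(\sigma).$$

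Since $\mathbb E_sB_s=I$, we have $\mathbb E\|U\|^2\le1$. Since $B_s\preceq2rI$ on $\mathcal S$, orthogonality gives

$$\mathbb E\|U'\|^2\le\theta^2:=2r(kj/n)^{d+1}.$$

Fix $s$ and the labels outside $s$. As a function of $\sigma_s$, every entry of $U-U'$ belongs to $W_d$. Hence $\mathbb E\,D(\sigma_s)\|U-U'\|^2\ge0$. By (8), $\mathbb E\,D(\sigma_s)\|U\|^2\le-\eta/4$. Subtracting and applying the Cauchy–Schwarz inequality yields

$$\eta/4\le2\theta+\theta^2 .$$

Thus $\theta$ is bounded below by a positive constant, and $r=\Omega((n/\log2r)^{d+1})$. Either $r\ge n^{d+1}$ or $\log2r=O(\log n)$. The claim follows in both cases. ■

**Proof of Theorem 2.3.** Order each class by increasing weight. Fewer than $\alpha n^k$ complete selections contain an item whose position is less than $\alpha n/k$. So some feasible complete selection has all its positions at least $n'=\lceil\alpha n/k\rceil$. Every selection from the $n'$ lightest items of each class is then feasible. We label only these items and set all costs involving other items to zero.

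Let $w$ be optimal in (2), and choose $\varepsilon>0$ with $(1-\varepsilon)\rho_d(H)>\gamma$. Take the tests and the functional $L$ of Theorem 3.4. For each assignment $\sigma$ of labels, define costs with zero linear part by

$$c^\sigma_{ui,vj}=w_{uv}\,P_{uv}\big(\sigma(u,i),\sigma(v,j)\big).$$

Theorem 3.4(a) and the constraints of (2) give $\operatorname{opt}(c^\sigma)\le1$. A relaxation of size $r$ and gap at most $\gamma$ therefore satisfies $(c^\sigma)^tY\le\gamma$ for all $\sigma$.

The slack of this inequality at a complete selection $s$ of labeled items is $g(\sigma_s)$, where $g=\gamma-\sum_ew_eP_e$. By Theorem 3.4(b),

$$L(g)\le\gamma-(1-\varepsilon)\rho_d(H)<0 .$$

Lemmas 4.1 and 4.2 give $r+1=\Omega((n'/\log n')^{d+1})$. ■

## 5 Upper Bound Constraints

We turn to the quadratic knapsack problem without classes,

$$
\begin{array}{lll}
\text{(QK)}&\text{Maximize}&\sum_ic_ix_i+\sum_{i<j}c_{ij}x_ix_j\\
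&\text{subject to}&a^tx\le b,\quad x\in\{0,1\}^n,
\end{array}
$$

where $a,b\ge0$. In this section the gap refers to all costs with $c_{ij}\le0$ for $i<j$ and arbitrary $c_i$. These are the submodular quadratic objectives. They include linear profits with penalties for conflicting pairs.

**Theorem 5.1** *Fix $2\le d<k$, and consider (QK) with nonpositive off-diagonal costs.*

*(a) For arbitrary nonnegative weights such that at most $k$ items fit, there is a linear relaxation of size at most $(n+1)^d$ with gap at most $k/d$.*

*(b) For the constraint $\sum_ix_i\le k$ and fixed $\gamma<k/d$, every semidefinite relaxation with gap at most $\gamma$ has size $\Omega((n/\log n)^{d+1})$.*

**Proof.** (a) Take the convex hull of the points $Y(x)$ for feasible $x$ with at most $d$ items. Multiply its linear coordinates by $k/d$ and its quadratic coordinates by $k(k-1)/(d(d-1))$. The resulting set $K$ has size at most $(n+1)^d$, with one multiplier per point.

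Given a feasible set, pad it to $k$ elements with dummy items, choose $d$ elements uniformly, and discard the dummies. The result is feasible. Each item survives with probability $d/k$, and each pair with probability $d(d-1)/(k(k-1))$. Hence $K$ is a relaxation.

At a generating point of $K$ the objective equals

$$\frac kd\Big(\sum_ic_ix_i+\frac{k-1}{d-1}\sum_{i<j}c_{ij}x_ix_j\Big).$$

This is at most $\frac kd\operatorname{opt}(c)$, since $c_{ij}\le0$.

(b) Form $k$ classes of $\lfloor n/k\rfloor$ items, and give zero costs to all terms involving the remaining items. Apply Theorem 3.4 to the complete graph on the classes. Given an assignment $\sigma$ of labels, give each item in a class the profit $1/d$. Give a pair the cost $-1/d$ if its items lie in the same class or fail their test, and the cost zero otherwise. This is a scaled form of the encoding of cliques in [6].

Removing one item of a penalized pair does not decrease the objective. So some optimal solution consists of items from distinct classes that pass all their mutual tests. A graph of treewidth less than $d$ has no clique on $d+1$ vertices. By Theorem 3.4(a), the optimum is at most one.

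The inequality bounding this objective by $\gamma$ is thus valid on the relaxation. Its slack at a complete selection is $g(\sigma_s)$, where

$$g=\gamma-\frac kd+\frac1d\sum_e(1-P_e).$$

For sufficiently small $\varepsilon$ we have $L(g)<0$. Lemmas 4.1 and 4.2 complete the proof. ■

## 6 Values of the Threshold

**Complete Graphs.**

**Corollary 6.1** *For the complete graph $K_k$ and $2\le d\le k$, the threshold in Theorems 2.2 and 2.3 is*

$$\rho_d(K_k)=\frac{k(k-1)}{(d-1)(2k-d)}.$$

**Proof.** A graph on $k$ vertices of treewidth less than $d$ has at most $(d-1)k-\binom d2$ edges, with equality for a $(d-1)$-tree. Uniform weights in (2) give the lower bound. Equal multipliers in (1) on all copies of one $(d-1)$-tree give the upper bound. ■

Table 1: Optimal gap as $n\to\infty$ for $k$ mutually interacting classes, without knapsack constraint

| $k$ | size $O(n^2)$ | size $O(n^3)$ | size $O(n^4)$ | size $O(n^5)$ | size $O(n^6)$ |
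|---|---|---|---|---|---|
| 3 | 3/2 | 1 | 1 | 1 | 1 |
| 4 | 2 | 6/5 | 1 | 1 | 1 |
| 5 | 5/2 | 10/7 | 10/9 | 1 | 1 |
| 6 | 3 | 5/3 | 5/4 | 15/14 | 1 |
| 10 | 5 | 45/17 | 15/8 | 3/2 | 9/7 |

Consider the relaxation built in the manner of (SQK3) in [10], with the semidefinite constraint and all products of the linear constraints with $x_i$ and $1-x_i$. It has size $O(n^2)$. In the setting of Table 1 its gap is at least $k/2-o(1)$. This remains true after adding any $O(n^{3-\varepsilon})$ cuts chosen independently of the costs. With all triangle inequalities, the gap for $k\ge3$ is still at least $k(k-1)/(4k-6)-o(1)$.

**Classes of Graphs.**

We now let the number of classes grow. For a family $\mathcal G$ of graphs, each with at least one edge, put

$$\rho(\mathcal G)=\inf_{d\ge2}\ \sup_{H\in\mathcal G}\rho_d(H).$$

**Corollary 6.2** *Consider (MQK) with integer weights and $H\in\mathcal G$.*

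*(a) For every $\gamma>\rho(\mathcal G)$ there are linear relaxations with gap at most $\gamma$ and size polynomial in $k$, $n$ and $b$.*

*(b) For $\gamma<\rho(\mathcal G)$ there are no semidefinite relaxations with gap at most $\gamma$ and size $f(H)\,n^{O(1)}$, for any function $f$. This holds even without knapsack constraint.*

**Proof.** For (a), choose $d$ with $\sup_H\rho_d(H)\le\gamma$ and apply Theorem 2.2. For (b), suppose that the size is at most $f(H)n^d$ for some integer $d\ge2$. Some $H\in\mathcal G$ has $\rho_d(H)>\gamma$. Theorem 2.3 for this $H$ gives a contradiction as $n\to\infty$. ■

In particular, the semi-assignment problem on $\mathcal G$ has polynomial-size relaxations with every gap greater than one if and only if $\rho(\mathcal G)=1$. By (1), this condition says the following. For every $\varepsilon>0$ there is a $d$ such that each $H\in\mathcal G$ has a random subgraph of treewidth less than $d$ containing each edge with probability at least $1-\varepsilon$. This is the property used in Baker's method.

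**Example 6.3** *For the graphs of maximum degree at most $\Delta$, where $\Delta\ge2$, we have $\rho(\mathcal G)=\Delta/2$.*

For the upper bound, give weight $1/\Delta$ to each incidence between an edge and one of its ends. This is a fractional matching in a bipartite graph, so it is the mean of a random matching. Each edge of $H$ is matched with probability $2/\Delta$. The matched edges form a graph with at most one cycle in each component, which has treewidth at most two. Thus $\rho_3(H)\le\Delta/2$.

For the lower bound, take a $\Delta$-regular graph $H$ of girth greater than $8\ell+2$, and let $F\in\mathcal F_d$. Components of $(V,F)$ with fewer than $\ell$ vertices are trees. In the other components, choose a maximal set of centers at mutual distance greater than $2\ell$. Divide the vertices into cells by simultaneous breadth-first search from these centers.

Each cell has at least $\ell$ vertices and radius at most $2\ell$. By the girth condition, cells induce trees and two cells are joined by at most one edge. Contracting the cells leaves a simple graph of treewidth less than $d$ on at most $k/\ell$ vertices. Hence $|F|\le k+dk/\ell$, and uniform weights in (2) give

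$$\rho_d(H)\ge\frac{\Delta}{2(1+d/\ell)}.$$

Letting $\ell\to\infty$ proves the claim. The value $\Delta/2$ agrees with the hardness bound that Lee and Manurangsi [14] obtain for algorithms under the Unique Games Conjecture.

## 7 Conclusions

For a fixed graph of generalized upper bound constraints and nonnegative costs, we have determined the optimal worst-case gap at every size exponent from two upwards. It is attained by a linear relaxation built from subgraphs of small treewidth. A semidefinite relaxation can improve on it by a constant only at almost the size of the next linear relaxation in this sequence. The same conclusion holds, with threshold $k/d$, for a single upper bound constraint with fixed $k$ and submodular costs.

These results concern relaxations chosen before the costs are known. They are compatible with the advantage of semidefinite bounds on particular instances observed in [10], and they do not limit the separation of cuts from families of larger size. The constants in our lower bounds come from a compactness argument and are not explicit.

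Two cases remain open. We do not know the exact threshold for a single upper bound constraint with nonnegative costs, where several items from one class can be selected together. We also do not know whether the factor $q^2$ in Theorem 2.2 can be replaced by $n^{o(1)}$ for arbitrary weights.
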